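# Anytime Compressive Covariance Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Covariance samplers are usually designed for a known record length or run periodically at a fixed rate. We ask how sparse a sampler can be if the acquisition may be stopped at any time $n$ and the record must then contain every lag up to $n-D(n)$. Suppose that $(1+o(1))F(n)$ samples are allowed up to time $n$, where $F$ is concave, grows regularly, and satisfies $F(n)/\sqrt n\to\infty$ and $F(n)/n\to0$. We show that the best asymptotic guarantee on $D(n)$ is $F^{-1}(1/F'(n))$, including the constant. In particular, for $0<\beta<1$, keeping $D(n)\le(1+o(1))n^\beta$ costs asymptotically $\sqrt{1+\beta}\,n^{1/(1+\beta)}$ samples. For each budget, a single sampler is also optimal for measuring every lag $r$ times, for all fixed $r$. With $C\sqrt n$ samples, the least achievable value of $\limsup D(n)/n$ is $(4+o(1))/C^4$ as $C\to\infty$. The optimal samplers are chains of uniform bursts whose steps have prescribed common divisors.**

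## I. Problem Statement

Let a stationary sequence be observed at the instants in an infinite set $\mathcal J\subset\{0,1,2,\dots\}$. If the acquisition is interrupted at time $n$, only $\mathcal J_n=\mathcal J\cap[0,n]$ is available. Romero and Leus showed that such a record identifies all $p$-banded Toeplitz covariance matrices exactly when each lag $0,1,\dots,p$ is a difference of two of its elements [1, Thm. 1 and proof of Thm. 4].

Nyquist sampling would reach $p=n$. We call the amount by which $\mathcal J_n$ falls short of this value its *deficit*. The problem is to choose one set $\mathcal J$, without knowing $n$, so that the number of samples and the deficit are both small at all times.

### A. Relation to Steady Acquisition

The theory in [1] covers records that end after a whole number of periods and acquisitions that never end. Theorem 4 of [1] links the two: repeating a circular sparse ruler with period $N$ loses only the last $N-1$ lags of a finite record. The deficit is then bounded, but the number of samples grows linearly. At the other extreme, a linear sparse ruler has no deficit and only $O(\sqrt n)$ elements, but it is tied to one value of $n$. The purpose of this paper is to determine what lies between these designs.

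### B. Some Operating Points

The table lists consequences of Theorems 1–3. Each deficit is achieved asymptotically, and none can be reduced by a constant factor at all large stopping times. In the last row, this holds in the limit $C\to\infty$.

| Samples up to time $n$ | Optimal deficit |
|---|---|
| $n/\log n$ | $\log n\,\log\log n$ |
| $\sqrt{3/2}\;n^{2/3}$ | $\sqrt n$ |
| $\sqrt{1+\beta}\;n^{1/(1+\beta)}$, $\;0<\beta<1$ | $n^\beta$ |
| $\sqrt n\,\log n$ | $4n/\log^4 n$ |
| $C\sqrt n$ | $4n/C^4$ |

### C. Paper Structure

Sec. II gives the definitions, and Sec. III derives a lower bound by counting pairs of samples. The main work is in Sec. IV, which constructs samplers meeting that bound. Sec. V treats budgets of order $\sqrt n$, and Sec. VI compares the results with earlier work.

## II. Anytime Sampling

Write $M(x)=|\mathcal J\cap[0,x]|$. Since repeated lags allow averaging and protect against lost samples, we include a multiplicity $r\ge1$ from the start.

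*Definition 1:* Let $p_r(n)$ be the largest $p\ge-1$ such that, for each $d=0,\dots,p$, there are at least $r$ pairs $(a,a+d)$ of elements of $\mathcal J_n$. The *deficit of order $r$* is $D_r(n)=n-p_r(n)$. We write $D=D_1$.

*Definition 2:* The *delay* $\tau_r(d)$ is the $r$-th smallest $a\in\mathcal J$ with $a+d\in\mathcal J$. It is infinite if there are fewer than $r$ such elements.

The two quantities control each other.

*Lemma 1:* (a) If $D_r(d+t)\le t$ for integers $d,t\ge0$, then $\tau_r(d)\le t$. (b) $D_r(n)\le\max_{d\le n+1}\tau_r(d)$.

*Proof:* The lag $d$ occurs at least $r$ times in $\mathcal J_n$ iff $d+\tau_r(d)\le n$. The hypothesis of (a) says that $p_r(d+t)\ge d$, which gives the claim. For (b), the lag $d=p_r(n)+1\le n+1$ satisfies $d+\tau_r(d)\ge n+1$. ∎

*Definition 3:* A *budget* is a continuous, concave, strictly increasing function $F$ on $[0,\infty)$, continuously differentiable on $(0,\infty)$, such that $F(0)=0$ and, as $x\to\infty$,
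$$F'(x)\to0,\qquad \frac{F(x)}{\sqrt x}\to\infty,\qquad \frac{xF'(x)}{F(x)}\to\alpha\in[1/2,1].$$
Its *critical delay* is
$$H(x)=F^{-1}\big(1/F'(x)\big).$$

Thus $1/F'(x)$ is the average spacing allowed near time $x$, and $H(x)$ is the time needed to collect that many samples. The first four rows of the table are budgets, after a change on a bounded interval where necessary.

Integrating the last condition of Definition 3 gives
$$\frac{F(tx)}{F(x)}\to t^\alpha,\qquad \frac{F^{-1}(ty)}{F^{-1}(y)}\to t^{1/\alpha},\tag{1}$$
uniformly for $t$ in compact subsets of $(0,\infty)$. Since $F'(x)\sim\alpha F(x)/x$, we have $H(x')\sim H(x)$ whenever $x'\sim x$, and also $F(x)F'(x)\to\infty$. The latter says that $F(H(x))/F(x)\to0$, so $H(x)=o(x)$. Finally, $H$ is non-decreasing and unbounded.

## III. A Necessary Condition

If delays are short, a sample can supply large lags only together with the earliest samples. The next lemma quantifies this.

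*Lemma 2:* Let $h$ be non-negative and non-decreasing, and suppose that $\tau_r(d)\le h(d)$ for all $d\ge d_0$. Then
$$M\big(n+h(n)\big)\ \ge\ \sum_{d=d_0}^{n}\frac{r}{M\big(h(d+h(d))\big)}.$$

*Proof:* Give weight $1/M(h(a'))$ to each pair $(a,a')$ of elements of $\mathcal J$ with $a\le h(a')$ and $a'\le n+h(n)$. The pairs with a given $a'$ have total weight at most one, so the sum of all weights is at most $M(n+h(n))$. Each $d\in[d_0,n]$ is the difference of $r$ pairs with $a\le h(d)\le h(a')$ and $a'\le d+h(d)$. Each of these has weight at least $1/M(h(d+h(d)))$. ∎

For example, a deficit bounded by an integer $G$ forces a sampling rate of at least $1/(G+1)$. The nested pattern [4] formed by $\{0,\dots,G\}$ and the multiples of $G+1$ attains this rate. For rates tending to zero we obtain the following bound.

*Theorem 1:* Let $F$ be a budget. Every sampler with $M(n)\le(1+o(1))F(n)$ satisfies, for every $r\ge1$,
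$$\limsup_{n\to\infty}\frac{D_r(n)}{H(n)}\ \ge\ r^{1/\alpha}.$$

*Proof:* Otherwise, choose $\theta$ strictly between the two sides and put $h(d)=\lfloor\theta H(d)\rfloor$. Since $h(d)=o(d)$, we have $H(d+h(d))\sim H(d)$. Hence $D_r(d+h(d))\le h(d)$ for large $d$, and Lemma 1(a) gives $\tau_r(d)\le h(d)$. By (1),
$$M\big(h(d+h(d))\big)\le(1+o(1))\,\theta^\alpha/F'(d).$$
Lemma 2 now yields
$$(1+o(1))F(n)\ \ge\ r\theta^{-\alpha}\sum_{d=d_0}^nF'(d)\ \sim\ r\theta^{-\alpha}F(n).$$
This contradicts $\theta^\alpha<r$. ∎

## IV. Optimal Anytime Samplers

Meeting Theorem 1 requires that almost no pair be wasted. Random sampling does not achieve this. Suppose that each instant $t\ge1$ is kept independently with probability $\min\{1,F'(t)\}$. For large $d$, the pairs $(a,a+d)$ with $a\le H(d)$ are disjoint, and their probabilities are uniformly small and sum to $1+o(1)$. All of them are therefore absent with probability tending to $1/e$.

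### A. A Chain of Coprime Samplers

For power laws, the correct exponent is easy to reach. Fix $0<\beta<1$ and $\alpha=1/(1+\beta)$. For each $j\ge0$, choose a prime $m_j\in(2^{(1-\alpha)j},2^{(1-\alpha)j+1}]$, and let block $j$ consist of the multiples of $m_j$ in $[2^j,2^{j+2})$. The union of the blocks has $M(n)=O(n^\alpha)$.

Let $2^j\le d<2^{j+1}$ with $j$ large, and put $i=\lceil\beta j\rceil+2$. Block $i$ has at least $m_j$ terms, and its step is coprime with $m_j$. It therefore contains some $a\equiv-d\pmod{m_j}$. Then $a+d$ lies in block $j$, so $\tau_1(d)\le32d^\beta$.

This design loses a constant factor, in part because only one early block works for each lag. To remove the loss, *almost all* early samples must together form a complete residue system modulo the current step. These samples come from progressions with many different steps, and the same samples must serve many later steps at once.

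We achieve this by giving up coprimality. If an early step and a later step have greatest common divisor $g$, then a long enough early burst fills exactly one coset of index $g$ modulo the later step. We choose the divisors and the phases so that these cosets fit together.

### B. Windows and Slots

From here through Lemma 5, $F$ is either a budget or a function $C\sqrt x$, for which $\alpha=1/2$. Let $K$ be a sufficiently large absolute constant. All constants implied by $O(\cdot)$ in this part are absolute.

By the prime number theorem for the classes $1$ and $3$ modulo $4$, there is an increasing integer function $Z(k)\ge10^k$ with the following property:

> **(P)** For every $z\ge Z(k)$, the interval $[z,(1+1/k)z]$ contains more than $k^9$ primes from each of the two classes.

Put
$$R(k)=Z(k+1)^3,\qquad B(k)=R(k)^{10k^2}.$$
Given $y_1>0$ and integers $K\le k_1\le k_2\le\cdots$, define
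$$y_{w+1}=(1+1/k_w)\,y_w,\qquad x_w=F^{-1}(y_w),\qquad \mu_w=\frac{x_{w+1}-x_w}{y_{w+1}-y_w}.$$
The interval $[x_w,x_{w+1})$ is *window* $w$. The budget allows it $y_{w+1}-y_w$ samples, at average spacing $\mu_w$. Concavity, (1) and $F'(x)\sim\alpha F(x)/x$ give
$$\frac1{F'(x_w)}\le\mu_w\le\frac1{F'(x_{w+1})}\le(1+o(1))\frac{(1+1/k_w)^2}{F'(x_w)}\tag{2}$$
as $x_w\to\infty$, uniformly in $k_w$. In particular, $\mu_w\to\infty$.

*Definition 4:* The windows are *admissible* if:

1) $k_{w+1}-k_w\in\{0,1\}$, and every value $k$ in the sequence occurs at least $k^3$ times;
2) $B(k_w)\le\mu_w\le y_w/B(k_w)$ for all $w$;
3) $x\le F(x)^2$ for all $x\ge x_1$.

Fix admissible windows. Divide window $w$ into $n_w=R(k_w)$ half-open *slots* of equal length $L_w$. The nominal number of samples in a slot is
$$\lambda_w=\frac{L_w}{\mu_w}=\frac{y_{w+1}-y_w}{n_w}=\frac{y_w}{k_wn_w}\ \ge\ k_w,\tag{3}$$
where the inequality follows from property 2.

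Steps of size about $y_s$ will be served by the windows in
$$U(s)=\{w\ge1:|w-s|\le k_s^2\}.$$
Let $T(w)=\{s\ge1:w\in U(s)\}$ be the set of indices that window $w$ serves. By property 1, $w\in U(s)$ implies
$$|k_w-k_s|\le1,\qquad |w-s|\le2k_w^2,\qquad 3^{-k_s}\le y_w/y_s\le3^{k_s}.\tag{4}$$
Moreover, $|U(s)|\le3k_s^2$ and $|T(w)|\le2(k_w+1)^2+1\le3k_w^2$.

If $\mu_w\ge y_1$, let $\sigma(w)$ be the largest $s$ with $y_s\le\mu_w$, and put $\nu_w=y_{\sigma(w)}$. This is the target step of window $w$. We have
$$\frac{\mu_w}{1+1/k_{\sigma(w)}}\le\nu_w\le\mu_w,\qquad \sigma(w)<w-10k_w^2.\tag{5}$$
The last inequality holds because $y_w/y_{\sigma(w)}\ge B(k_w)>2^{10k_w^2}$, while consecutive levels have ratio at most two. Note that $\sigma(w)\to\infty$. For the finitely many $w$ with $\mu_w<y_1$, put $\sigma(w)=0$ and $\nu_w=\mu_w$, and let $U(0)=\emptyset$.

### C. Design of the Steps

*Lemma 3:* There are primes $q_s$ and $b_{ws}$, for $s\ge1$ and $w\in U(s)$, and integers $m_w$, such that:

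(a) $y_s/(q_s\lambda_w)\le b_{ws}\le(1+1/k_s)\,y_s/(q_s\lambda_w)$, and $b_{ws}\le n_w/k_s$;

(b) for each $w$, the primes $q_s,b_{ws}$ with $s\in T(w)$ are all distinct;

(c) $\nu_w/(1+1/k_w)\le m_w\le\nu_w$;

(d) if $s=\sigma(W)$ and $w\in U(s)$, then $\gcd(m_w,m_W)=q_sb_{ws}$.

*Proof:* We first check the sizes. Let $k=k_s$, take any $q_s\in[Z(k),2Z(k)]$, and put
$$z_{ws}=\frac{y_s}{q_s\lambda_w}=\frac{y_s}{y_w}\cdot\frac{k_wn_w}{q_s}.$$
By (4), $n_w\ge Z(k)^3$. Consequently $q_s\le n_w$ and
$$Z(k)\le3^{-k}Z(k)^2\le z_{ws}\le\frac{3^k(k+1)}{10^k}\,n_w\le\frac{n_w}{2k}.$$
By (P), there are more than $k^9$ primes congruent to $1$ modulo $4$ available for $q_s$. Once $q_s$ is chosen, more than $k^9$ such primes satisfy (a) for each $b_{ws}$.

Next we choose among these primes. Put $\Pi_0=\emptyset$ and
$$\Pi_s=\{q_s\}\cup\{b_{ws}:w\in U(s)\},\qquad I(w)=\{\sigma(w)\}\cup T(w).$$
Say that two distinct indices *conflict* if both lie in some $I(w)$, or both lie in $I(w)\cup I(W)$ for some $W$ and $w\in U(\sigma(W))$. We require the primes listed in each $\Pi_s$ to be distinct, and the sets $\Pi_s,\Pi_t$ to be disjoint whenever $s$ and $t$ conflict.

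By (4) and (5), $\sigma(w)<\min T(w)$ for every $w$. If $w\in U(\sigma(W))$, then $\sigma(W)\in T(w)$ and $w<W-9k_W^2$, so
$$\sigma(w)<\min T(w)\le\max T(w)<\min T(W).\tag{6}$$
It follows that, if $s<t$ conflict, there is a window $V\in U(t)$ such that $s\in I(V)$ or $s\in I(w)$ for some $w\in U(\sigma(V))$. There are $O(k_t^2)$ choices for each of $V$, $w$ and $s$, and each such $\Pi_s$ has $O(k_t^2)$ elements. If $\Pi_1,\Pi_2,\dots$ are chosen in order, each prime of $\Pi_t$ therefore has to avoid only $O(k_t^8)$ earlier primes. This is fewer than $k_t^9$ when $K$ is large, so the choice is possible. This proves (a) and (b).

Finally, define
$$u_w=\prod_{\ell\in\Pi_{\sigma(w)}}\ell\ \prod_{s\in T(w)}q_sb_{ws}.$$
This product has at most $9k_w^2+1$ factors. Each is at most $R(k_w)$, by the size bounds above and because the windows in $U(\sigma(w))$ precede $w$. Since $\nu_w\ge B(k_w)/2$, we obtain $\nu_w/(2u_w)\ge Z(k_w)$.

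Using (P), choose successively primes $c_w\equiv3\pmod4$ such that $m_w=c_wu_w$ satisfies (c) and $c_w\ne c_v$ for all $v\in U(\sigma(w))$. At most $3k_w^2$ values are excluded at each stage.

Now let $s=\sigma(W)$ and $w\in U(s)$. Neither $c_w$ nor $c_W$ divides both $m_w$ and $m_W$. By (6), $I(w)\cap I(W)=\{s\}$, and the sets $\Pi_t$ with $t\in I(w)\cup I(W)$ are pairwise disjoint. Every common prime factor thus belongs to $\Pi_s$. Of the primes in $\Pi_s$, all divide $m_W$, whereas only $q_s$ and $b_{ws}$ divide $m_w$. Both integers are squarefree, so (d) follows. ∎

### D. Design of the Phases

Each slot receives an integer *phase* $\varphi$ as follows. Fix $s\ge1$. In each window $w\in U(s)$, form $\lfloor n_w/b_{ws}\rfloor$ disjoint *groups* of $b_{ws}$ slots. Number all the groups for this $s$ by $j=0,1,2,\dots$, in order of increasing $w$. If group $j$ lies in window $w$, require the phase of its $i$-th slot to satisfy
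$$\varphi\equiv j\pmod{q_s},\qquad \varphi\equiv i\pmod{b_{ws}}.\tag{7}$$
A slot in window $w$ receives at most one such pair of conditions from each $s\in T(w)$. By Lemma 3(b) and the Chinese remainder theorem, they can all be met simultaneously.

*Definition 5:* The *burst* of a slot $[\xi,\xi+L_w)$ of window $w$, with phase $\varphi$, is
$$\{a\in\mathbb Z:\ a\equiv\varphi\pmod{m_w},\quad \xi\le a<\xi+(1+1/k_w)L_w\}.$$
The *burst sampler* $\mathcal J$ is the union of all bursts and of the blocks $\{2^j,\dots,2^j+j\}$, $j\ge0$.

The extra blocks contribute $O(\log^2n)$ samples up to time $n$. Their only purpose is to make every $\tau_r(d)$ finite. The next lemma states the key property of the design.

*Lemma 4:* Let $s=\sigma(W)\ge1$ and $k=k_s$. Suppose that $s>k^2$ and $1\le r\le k/2$. Then every residue class modulo $m_W$ contains at least $r$ elements $a\in\mathcal J$ with
$$a\ge x_1,\qquad F(a)\le(1+6/k)\,r\,y_s.$$

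*Proof:* Let $w\in U(s)$ and $g=q_sb_{ws}$. Since $m_w\le\mu_w$, each slot of window $w$ contains at least $\lfloor\lambda_w\rfloor$ consecutive terms of its burst. By Lemma 3, $m_W/g$ is an integer and $m_W/g\le y_s/g\le\lambda_w$. As $\gcd(m_w,m_W)=g$, the samples in the slot cover every residue modulo $m_W$ that is congruent to its phase modulo $g$.

By (7), group $j$ therefore covers every residue modulo $m_W$ that is congruent to $j$ modulo $q_s$. Different groups occupy disjoint slots. Hence the first $rq_s$ groups, if they exist, supply $r$ distinct elements of every class.

It remains to locate these groups. By Lemma 3(a) and (3), the number of groups in window $w$ is
$$\Big\lfloor\frac{n_w}{b_{ws}}\Big\rfloor\ge\Big(1-\frac1k\Big)\frac{n_w}{b_{ws}}\ge\Big(1-\frac2k\Big)q_s\,\frac{y_{w+1}-y_w}{y_s}.\tag{8}$$
Bernoulli's inequality and (4) give $y_{s-k^2}\le y_s/k$ and $y_{s+k^2}\ge ky_s$. Let $v$ be the least index with $y_{v+1}\ge(1+4/k)ry_s$. Then $s\le v<s+k^2$. Summing (8) over $s-k^2\le w\le v$ gives at least
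$$\Big(1-\frac2k\Big)\Big(\Big(1+\frac4k\Big)r-\frac1k\Big)q_s\ \ge\ rq_s$$
groups. Every sample $a$ in their slots satisfies
$$F(a)\le y_{v+1}\le(1+1/k)(1+4/k)\,ry_s\le(1+6/k)\,ry_s.\qquad∎$$

### E. Performance of Burst Samplers

Put $\kappa=\lim k_w$, with the convention $1/\kappa=0$ if $\kappa=\infty$.

*Lemma 5:* There is an absolute constant $A$ such that every burst sampler on admissible windows satisfies
$$\limsup_{n\to\infty}\Big|\frac{M(n)}{F(n)}-1\Big|\le\frac A\kappa\tag{9}$$
and, for every fixed integer $r$ with $1\le r\le\kappa/2$,
$$\limsup_{d\to\infty}F\big(\tau_r(d)\big)F'(d)\le\Big(1+\frac A\kappa\Big)r.\tag{10}$$

*Proof:* By (3), each slot of window $w$ contains at least $\lambda_w-1\ge(1-1/k_w)\lambda_w$ samples. For large $w$, (3), (5) and Lemma 3(c) show that its burst has at most
$$(1+1/k_w)\frac{L_w}{m_w}+1\le\big(1+O(1/k_{\sigma(w)})\big)\lambda_w$$
elements. Let $x_W\le n<x_{W+1}$. Sum the lower bound over all slots in windows $w<W$, and the upper bound over all slots in windows $w\le W$. Since $n_w\lambda_w=y_{w+1}-y_w$, $k_{\sigma(w)}\to\kappa$ and $y_W\le F(n)\le(1+1/k_W)y_W$, we obtain (9). The extra blocks are negligible.

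Now let $d$ lie in a slot of window $W$ with phase $\varphi$, and put $s=\sigma(W)$. For large $d$, Lemma 4 applies. It gives $r$ elements $a\in\mathcal J$ with
$$a\equiv\varphi-d\pmod{m_W},\qquad F(a)\le(1+6/k_s)\,r\mu_W.\tag{11}$$
In particular, $F(a)\le k_W\mu_W$. Properties 3 and 2 of Definition 4, together with $B(k)\ge k^4R(k)$, yield
$$a\le k_W^2\mu_W^2\le\frac{k_W^2\mu_Wy_W}{B(k_W)}\le\frac{\mu_Wy_W}{k_W^2n_W}=\frac{L_W}{k_W}.$$
Thus $a+d$ belongs to the burst of the slot containing $d$, and $F(\tau_r(d))$ obeys the bound in (11). Since $F'(d)\le F'(x_W)$, inequality (2) gives $\mu_WF'(d)\le(1+o(1))(1+1/k_W)^2$. This proves (10). ∎

We can now show that Theorem 1 is sharp.

*Theorem 2:* For every budget $F$, there is a single sampler with $M(n)\sim F(n)$ such that
$$\limsup_{n\to\infty}\frac{D_r(n)}{H(n)}=r^{1/\alpha}\qquad\text{for every }r\ge1.$$

*Proof:* Recall that $1/F'\to\infty$ and $FF'\to\infty$. By (2), for each $k\ge K$ there is an $X_k$ such that property 2 of Definition 4 holds whenever $k_w=k$ and $x_w\ge X_k$. Start with $k_1=K$ and with $x_1\ge X_K$ large enough for property 3. Increase the parameter from $k$ to $k+1$ as soon as $k$ has been used at least $k^3$ times and the next window starts beyond $X_{k+1}$. The resulting windows are admissible, and $\kappa=\infty$.

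Lemma 5 gives $M\sim F$ and $F(\tau_r(d))\le(1+o(1))\,rF(H(d))$. By (1),
$$\tau_r(d)\le(1+o(1))\,r^{1/\alpha}H(d).$$
All delays are finite, $H$ is non-decreasing and unbounded, and $H(n+1)\sim H(n)$. Lemma 1(b) therefore gives $D_r(n)\le(1+o(1))r^{1/\alpha}H(n)$. Theorem 1 supplies the reverse inequality. ∎

The result can also be read with the deficit as the design specification.

*Corollary 1:* Fix $0<\beta<1$ and $r\ge1$. Among all samplers with $D_r(n)\le(1+o(1))n^\beta$,
$$\min\ \limsup_{n\to\infty}\frac{M(n)}{n^{1/(1+\beta)}}=\sqrt{r(1+\beta)}.$$

*Proof:* Put $\alpha=1/(1+\beta)$ and $C_0=\sqrt{r/\alpha}$. For $F(x)=Cx^\alpha$ we have $r^{1/\alpha}H(n)=(C_0/C)^{2/\alpha}n^\beta$. Theorem 2 attains $C=C_0$, and Theorem 1 excludes every $C<C_0$. ∎

No regularity is assumed of the competing samplers in this corollary.

## V. Square-Root Budgets

With $C\sqrt n$ samples, the order needed by a sparse ruler of known length, the deficit cannot be $o(n)$. Let $\delta(C)$ be the infimum of $\limsup D(n)/n$ over all samplers with $\limsup M(n)/\sqrt n\le C$.

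*Theorem 3:* For every $C>0$,
$$C^4\,\delta(C)\ge4\big(1-\delta(C)\big)^3.$$
Moreover, $C^4\delta(C)\to4$ as $C\to\infty$.

*Proof:* Consider such a sampler, and put $\delta=\limsup D(n)/n\le1$. The inequality is trivial for $\delta=1$. Otherwise, take $\varepsilon>\delta/(1-\delta)$. Lemma 1(a) gives $\tau_1(d)\le\lfloor\varepsilon d\rfloor$ for large $d$. Dividing the inequality of Lemma 2 by $\sqrt n$ and letting $n\to\infty$, we obtain
$$C\sqrt{1+\varepsilon}\ \ge\ \frac{2}{C\sqrt{\varepsilon(1+\varepsilon)}}.$$
Letting $\varepsilon$ decrease to $\delta/(1-\delta)$ gives $C^4\delta\ge4(1-\delta)^3$. This inequality passes to the infimum.

For the upper bound, fix $k\ge K$, and put $C'=C/(1+A/k)$ and $F(x)=C'\sqrt x$. Then $FF'=C'^2/2$. By (2), the constant sequence $k_w=k$ is admissible when $C'^2\ge4B(k)$ and $x_1$ is large. Lemma 5 gives $\limsup M(n)/\sqrt n\le C$ and
$$\limsup_{d\to\infty}\frac{C'^2}{2}\sqrt{\frac{\tau_1(d)}d}\le1+\frac Ak.$$
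By Lemma 1(b), $C^4\delta(C)\le4(1+A/k)^6$ for all sufficiently large $C$. In particular $\delta(C)\to0$. Since $k$ is arbitrary, the two bounds give the limit. ∎

## VI. Relation to Previous Work

The covariance sampling criterion and its reduction to difference sets come from [1] and were developed further in [2]. Those papers fix the record length or the period. The literature on minimal difference bases likewise optimizes over one interval or one finite group at a time, from Leech [3] to recent work on repeated differences [6] and on finite abelian groups [7]. Such designs do not control all prefixes of one set. For instance, concatenating optimal rulers of doubling lengths uses $O(\sqrt n)$ samples, so by Theorem 3 its deficit is a positive fraction of $n$ infinitely often. We are not aware of an earlier treatment of the tradeoff studied here.

The closest extensible designs are the Cantor arrays and their generalization, the fractal arrays of Cohen and Eldar [8]. A generator with $G\ge2$ elements and a hole-free coarray of size $Q$ produces nested sparse rulers of lengths $(Q^j-1)/2$. Their union has $\Theta(n^\alpha)$ elements up to $n$, where $\alpha=\log G/\log Q\in(1/2,1)$. Its deficit at $n=Q^j-1$ is $n/2$. With no more samples at any large time, Theorem 2 reduces the deficit to $O(n^{(1-\alpha)/\alpha})$, which is optimal. For the Cantor array, this replaces $n/2$ by $O(n^{0.585})$.

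Sec. IV-A applies the coprime sampling principle of Vaidyanathan and Pal [5] across scales. The delay $\tau_1(d)$ appears in Cilleruelo and Nathanson [9, Sec. 4.1] for sets in which each difference occurs exactly once. The question there is whether it can be $o(d^3)$. Here repetitions are allowed, and the delays in Theorem 2 are $o(d)$.

Pairing a complete residue system with the multiples of its modulus is the method behind exact additive complements, introduced by Danzer [10] and refined by Ruzsa [11], among others. We borrow that idea. In that setting, a theorem of Narkiewicz [12] forces the thinner set to have $x^{o(1)}$ elements up to $x$. In ours, one set of prescribed polynomial growth must supply both the residue systems and the progressions, at different scales. Splitting residue classes by further primes, as in (7), is also a standard way to form covering systems; see, e.g., [13, Sec. 5]. The additional ingredient is Lemma 3, which realizes all the required covering systems simultaneously through the common divisors of the steps.

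## VII. Conclusions

For every budget in Definition 3, the price of not knowing the record length is a worst-case deficit asymptotic to $F^{-1}(1/F'(n))$. One sampler attains this value and the corresponding optimum for every fixed multiplicity.

The results concern identifiability and are asymptotic. The optimal construction takes effect only at extremely large times, so the order-optimal chain of Sec. IV-A is the more realistic design for moderate records. The exact value of $\delta(C)$ for a fixed $C$ is not determined here.
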